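# The smallest stochastic games in which fictitious play fails

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the fictitious play process of Schoenmakers, Flesch and Thuijsman in two-player irreducible stochastic games with limiting average rewards, and determine which numbers of states and actions force it to converge. With at least two states, it converges in all generic games and from all initial histories in exactly three cases: one player never has a choice; all choices are made in a single $2\times2$ state; or each player chooses in one state of his own, and one of the two choices is binary. In every other case it fails on an open set of games. With two states it fails from the usual one-stage start; for some perfect information games with more states we use a longer initial history. In particular, it can fail when the players have three and two pure stationary strategies, so Berger's $2\times n$ theorem does not extend to stochastic games. That theorem does extend to generic irreducible single-controller games.

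**Keywords** Stochastic games · Fictitious play · $2\times n$ games · Minimal counterexamples

## 1 Introduction

In fictitious play (Brown 1951) two players meet repeatedly in a bimatrix game, and each chooses a best reply to the frequencies of the opponent's past actions. Convergence of these frequencies may be guaranteed by the payoffs, as in zero-sum games (Robinson 1951), or by the size of the game alone. Miyasawa (1961) proved convergence for generic $2\times2$ games and Berger (2005) for generic $2\times n$ games, whereas Shapley (1964) found a $3\times3$ game in which the process cycles. Genericity cannot be dropped (Monderer and Sela 1996). For bimatrix games the role of size is therefore settled.

A two-player stochastic game has a finite set $S$ of states. In state $s$ the players have $m_s$ and $n_s$ actions, and their choices determine payoffs $r_{1,s},r_{2,s}$ and a distribution $p_s$ for the next state. We call the list $(m_s\times n_s)_{s\in S}$ the *format* of the game. A stationary strategy prescribes a mixed action in each state. We write $f\in F$ and $g\in G$ for stationary strategies of players 1 and 2, and $a$ and $b$ for pure ones.

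All games in this paper are *irreducible*: every pair $(f,g)$ induces an irreducible Markov chain. If $d(f,g)$ is its invariant distribution, the limiting average reward of player $i$ is
$$\gamma_i(f,g)=\sum_s d_s(f,g)\,r_{i,s}(f_s,g_s).$$
Against a stationary strategy, some pure stationary strategy is a best reply among all strategies (see Puterman 1994). We call a game *generic* if $\gamma_1(a,b)\ne\gamma_1(a',b)$ and $\gamma_2(a,b)\ne\gamma_2(a,b')$ whenever $a\ne a'$ and $b\neq b'$. For given transitions this excludes finitely many hyperplanes of payoffs.

Schoenmakers et al. (2007) extended fictitious play to this model. At stage $n$ the players select pure stationary strategies $a(n)$ and $b(n)$. These are averaged state by state,
$$f(n)=\frac1n\sum_{k\le n}a(k),\qquad g(n)=\frac1n\sum_{k\le n}b(k),$$
and $a(n+1)$ and $b(n+1)$ are best replies to $g(n)$ and $f(n)$. We allow arbitrary tie-breaking. We also allow the choices at finitely many initial stages to be prescribed, and call these the *opening*; it plays the role of initial beliefs. The *standard opening*, used by Schoenmakers et al., is a single stage in which both players take their first action in every state.

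Those authors showed that the process can fail to converge in the format $(2\times2,\,2\times2)$, even if a single player controls the transitions. Later convergence results concern different processes, which maintain estimates of continuation payoffs, in discounted games with zero-sum or identical payoffs (Leslie et al. 2020; Baudin and Laraki 2022; Sayin et al. 2022a,b).

In the example of Schoenmakers et al. each player has four pure stationary strategies, and bimatrix games of that size can already cycle. It thus leaves open whether the presence of states makes smaller counterexamples possible. We ask for which formats the process must converge, and give a complete answer. There are four minimal obstructions. In three of them one player has just two pure stationary strategies, which in a generic bimatrix game would guarantee convergence.

The convergence half of the answer adapts Berger's reduction to the plane and combines it with a discrete version of Bendixson's area criterion. A related geometric analysis of two-action games, for players who do not maximize expected utility, is given by Liang et al. (2026). Jordan (1993) obtained cycles from three binary choices made by three different players. To our knowledge, the four examples and the classification below are new.

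## 2 The examples

In the first three examples there are two states and $\varepsilon>0$ is small. An entry "$r,r';\,p$" gives the payoffs to players 1 and 2, followed by the probability of moving to the other state. Binary actions are named 0 and 1, and a mixed binary action is identified with the probability of action 1.

**Example 1**, of format $(3\times2,\,1\times1)$. State 2 has the single entry $0,0;\,1$. State 1 is as follows.

| | 0 | 1 |
|---|---|---|
| $e_1$ | $-2,\,-\varepsilon;\ 1/2$ | $15,\,-\varepsilon;\ 1/4$ |
| $e_2$ | $0,\,-1;\ 1/2$ | $0,\,-1;\ 3/4$ |
| $e_3$ | $1,\,75;\ 1/2$ | $-8,\,75;\ 3/4$ |

**Example 2**, of format $(2\times2,\,2\times1)$. In state 2, actions 0 and 1 of player 1 have the entries $0,0;\,1/2$ and $0,76;\,1$. State 1 is as follows.

| | 0 | 1 |
|---|---|---|
| 0 | $-4,\,\varepsilon;\ 1/2$ | $-5,\,\varepsilon;\ 3/4$ |
| 1 | $66,\,1;\ 1/2$ | $-528,\,1;\ 1/4$ |

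Here we name three pure stationary strategies of player 1: $e_1=(0,0)$, $e_2=(1,0)$ and $e_3=(1,1)$.

**Example 3**, of format $(3\times1,\,1\times3)$. Player 1 chooses in state 1 and player 2 in state 2.

| | action 1 | action 2 | action 3 |
|---|---|---|---|
| state 1 | $-1,\,-\varepsilon;\ 1/30$ | $0,\,-14;\ 2/30$ | $0,\,70;\ 28/30$ |
| state 2 | $\varepsilon,\,-1;\ 1/30$ | $16,\,0;\ 2/30$ | $-16,\,0;\ 4/30$ |

**Example 4**, of format $(2\times1,\,2\times1,\,1\times2)$. The mixed actions in the three states are $f_1$, $f_2$ and $g$. For small $\eta>0$ put
$$\kappa=\tfrac1{20},\qquad c=\tfrac{5}{144}\eta^2,\qquad \theta_\pm=\tfrac12(1\pm3\eta),\qquad \bar f_s=f_s-\tfrac1{12},\qquad \pi=(\tfrac13,\tfrac13,\tfrac13).$$
Payoffs and transitions are the following affine functions of the mixed actions. The constants $t_\pm$ are specified in the proof of Lemma 1.

| state | payoffs | distribution of the next state |
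|---|---|---|
| 1 | $-\kappa t_-f_1,\ \ -\kappa c$ | $\pi+\kappa(\bar f_1-\kappa c)\,(0,1,-1)$ |
| 2 | $\kappa t_+f_2,\ \ -\bar f_2$ | $\pi-\kappa\bar f_2\,(0,1,-1)$ |
| 3 | $g,\ \ 0$ | $\pi+\kappa g\,(1,0,-1)$ |

Our main theorem shows that these four games account for every format with at least two states in which convergence can fail generically.

**Theorem 1** *Consider a format with at least two states.*

*(A) Suppose that, possibly after exchanging the players, one of the following holds:*

1. *player 2 has one action in every state;*
2. *one state is $2\times2$ and all others are $1\times1$;*
3. *one state is $m\times1$ for some $m$, one is $1\times2$, and all others are $1\times1$.*

*Then in every generic irreducible game of this format, every fictitious play process converges to a stationary equilibrium.*

*(B) For every other format there are an opening and a nonempty open set of irreducible games in which no fictitious play process with this opening converges. The standard opening can be used if some state offers a choice to both players, or if each player has a state with at least three actions. In particular, it can be used whenever there are exactly two states.*

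Openness refers to payoffs and transitions jointly, so the set in (B) contains generic games. The proof of (A) also gives the following.

**Theorem 2** *Suppose that in a generic irreducible game the transitions depend on the actions of only one player, and that one of the two players has exactly two pure stationary strategies. Then every fictitious play process converges to a stationary equilibrium.*

Thus the format $(2\times2,\,2\times2)$ of Schoenmakers et al. is minimal among single-controller games. By Example 2 it is not minimal in general.

## 3 The proof

We begin with the best reply structure, for which we use a standard identity (Puterman 1994, Chap. 8). Fix $(f,g)$ and a player. The equations
$$\gamma+h_s=r_s(f_s,g_s)+p_s(f_s,g_s)\cdot h\qquad(s\in S),\tag{1}$$
with one coordinate of $h$ set to zero, have a unique solution, and $\gamma$ is that player's reward. The *advantage* of one of his actions in state $s$ is the change in the right-hand side of (1) when this action replaces his mixed action. If $A_s$ denotes the advantages of player 1, then averaging with respect to $d(f',g)$ gives
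$$\gamma_1(f',g)-\gamma_1(f,g)=\sum_s d_s(f',g)A_s(f'_s).\tag{2}$$
The same holds for player 2. Applying (2) with $f$ a best reply shows that the stationary best replies are exactly the strategies using only actions of advantage zero. They form the convex hull of the pure best replies.

For Examples 1 and 2, let $u(g)=2-17g$ and $w(g)=1-9g$. Let $z_1$ and $z_2$ be the affine functions of $f$ whose values at $e_1,e_2,e_3$ are
$$z_1:\ (1,-1,-1),\qquad z_2:\ (-\varepsilon,-1,75).$$
For Example 3, let $x,x'$ be the affine functions of $g$, and $y,y'$ those of $f$, whose values at actions $1,2,3$ are
$$x:\ (\varepsilon,16,-16),\quad x':\ (3+\varepsilon,20,-10),\quad y:\ (-\varepsilon,-14,70),\quad y':\ (3-\varepsilon,-10,100).$$

**Lemma 1** *The following replies are the unique best replies. Parts (a) and (b) also hold for $\varepsilon=0$.*

*(a) In Examples 1 and 2, player 1 chooses $e_1$ if $u<0$, $e_2$ if $w<0<u$, and $e_3$ if $w>0$. Player 2 chooses 1 if $z_1z_2>0$ and 0 if $z_1z_2<0$.*

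*(b) In Example 3, player 1 chooses 1 if $x'<0$, 2 if $x<0<x'$, and 3 if $x>0$. Player 2 follows the same rule with $y,y'$.*

*(c) In Example 4, player 1 chooses $(1,0)$ if $g<\theta_-$, $(0,0)$ if $\theta_-<g<\theta_+$, and $(0,1)$ if $g>\theta_+$. Player 2 chooses 1 if $\bar f_1\bar f_2<-c$ and 0 if $\bar f_1\bar f_2>-c$.*

*Proof* If two states are left with probabilities $p$ and $q$, their invariant weights are $q/(p+q)$ and $p/(p+q)$.

(a) Note that $u\ge2w$. In Example 1 the rewards of $e_1,e_2,e_3$ have the signs of $-u,0,w$. Player 2 receives $z_2/(1+p)$, and switching from 0 to 1 lowers $p$ by $z_1/4$.

In Example 2,
$$\gamma_1(e_1,g)=-2,\qquad \gamma_1(e_2,g)=\frac{132\,w}{4-g}=-2+\frac{70\,u}{4-g}.$$
Switching to action 1 in state 2 multiplies either reward by a factor greater than 1. Hence $(0,1)$ is never a best reply, and $e_3$ beats $e_2$ exactly when $w>0$. Player 2's payoff in state 2 exceeds his payoff in state 1 by $z_2$, and switching from 0 to 1 raises $p$ by $z_1/4$.

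(b) Let $q/30$ be the probability of leaving state 2. The three actions of player 1 yield
$$\frac{x-q}{1+q},\qquad \frac{2x}{2+q},\qquad\frac{28x}{28+q}.$$
The third minus the second has the sign of $x$. The second minus the first has the sign of $x+2+q=x'$. The computation for player 2 is the same.

(c) With $h_3=0$ and $L=r_3+\kappa gh_1$, equations (1) give
$$h_1=r_1+\kappa(\bar f_1-\kappa c)h_2-L,\qquad (1+\kappa\bar f_2)h_2=r_2-L.$$
For player 2 at $g=0$ we have $L=0$. The advantage of his action 1 is then
$$\kappa h_1=-\kappa^2\,\frac{c+\bar f_1\bar f_2}{1+\kappa\bar f_2}.$$

For player 1 at $f=(0,0)$ we get $h_1=-C_1L$ and $h_2=-C_2L$, with positive constants $C_1,C_2$. Hence $L=g/(1+\kappa C_1g)$, and $h_2=h_2(g)$ is strictly decreasing and does not depend on $t_\pm$. Set $t_\pm=h_2(\theta_\pm)$.

The advantages of action 1 in states 1 and 2 are $A_1=\kappa(h_2-t_-)$ and $A_2=\kappa(t_+-h_2)$. Their sum is negative, and both are negative for $\theta_-<g<\theta_+$. All transition probabilities lie in $(\frac14,\frac12)$, so all $d_s$ do too. If $g<\theta_-$, then $A_1>0$. By (2), strategy $(1,0)$ then gains more than $A_1/4$, strategy $(1,1)$ gains less than $A_1/4$, and $(0,1)$ loses. The case $g>\theta_+$ is symmetric. □

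To obtain open sets of games we allow small mistakes.

**Definition 1** A *$\delta$-process* is defined like a fictitious play process, except that after the opening the rewards of the pure replies need only be within $\delta$ of the maximum. An opening is *divergent* if, for some $\delta>0$, no $\delta$-process with this opening converges.

Write $v=(f,g)$, and let $B(v)$ be the set of pairs of stationary best replies to $v$. A *continuous process* is a Lipschitz solution of
$$\frac{d}{dt}\bigl(t\,v(t)\bigr)\in B(v(t)),\qquad t\ge t_0>0.\tag{3}$$
This inclusion is unchanged when time is multiplied by a constant. The next lemma is the usual link between discrete and continuous time (cf. Benaïm et al. 2005).

**Lemma 2** *Let $v_k$ be $\delta_k$-processes of a fixed game, with openings of length at most $n_k$, where $\delta_k\to0$ and $n_k\to\infty$. Then a subsequence of $t\mapsto v_k(\lfloor n_kt\rfloor)$, $t\ge1$, converges locally uniformly to a continuous process.*

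*Proof* Interpolate $n\,v_k(n)$ linearly and rescale. The resulting functions are uniformly Lipschitz, so a subsequence converges locally uniformly, with weakly convergent derivatives. By continuity of the rewards, for large $k$ all replies used near a given time $t$ are best replies to the limit $v(t)$. Since $B(v(t))$ is closed and convex, (3) follows. □

A *run* of a continuous process is a maximal time interval on which a fixed pair of pure replies is used. Suppose that best replies are unique inside each run. Suppose also that at the end of each run one player's best reply remains unique, while his frequencies cross an indifference surface of the opponent at nonzero speed. Then the continuous process is determined by its starting point: the motion of this player is determined near the crossing, and it determines the opponent's reply at all but one instant. We call such a process *regular*.

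**Lemma 3** *In Examples 1 and 2, the one-stage opening $(e_3,1)$ is divergent for all sufficiently small $\varepsilon>0$.*

*Proof* Let the *scores* $U,W,Z_1,Z_2$ be the values of $u,w,z_1,z_2$ at the current frequencies, multiplied by the elapsed time. Per unit of time, actions 0 and 1 of player 2 add $(2,1)$ and $(-15,-8)$ to $(U,W)$. Strategies $e_1,e_2,e_3$ add $(1,-\varepsilon)$, $(-1,-1)$ and $(-1,75)$ to $(Z_1,Z_2)$.

For $\varepsilon=0$, the following table describes a continuous process that starts at time 1200 with frequencies $(e_1,1)$. Each line gives the exact scores at the end of the run.

| run | replies | length | $U$ | $W$ | $Z_1$ | $Z_2$ |
|---|---|---|---|---|---|---|
| start | | | −18000 | −9600 | 1200 | 0 |
| 1 | $e_1,0$ | 9000 | 0 | −600 | 10200 | 0 |
| 2 | $e_2,0$ | 600 | 1200 | 0 | 9600 | −600 |
| 3 | $e_3,0$ | 8 | 1216 | 8 | 9592 | 0 |
| 4 | $e_3,1$ | 1 | 1201 | 0 | 9591 | 75 |
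| 5 | $e_2,1$ | 75 | 76 | −600 | 9516 | 0 |
| runs 2–5, 13 more times | | | 1064 | −600 | 624 | 0 |
| 6 | $e_2,0$ | 600 | 2264 | 0 | 24 | −600 |
| 7 | $e_3,0$ | 8 | 2280 | 8 | 16 | 0 |
| 8 | $e_3,1$ | 1 | 2265 | 0 | 15 | 75 |
| 9 | $e_2,1$ | 15 | 2040 | −120 | 0 | 60 |
| 10 | $e_2,0$ | 60 | 2160 | −60 | −60 | 0 |
| 11 | $e_2,1$ | 144 | 0 | −1212 | −204 | −144 |
| 12 | $e_1,1$ | 204 | −3060 | −2844 | 0 | −144 |
| 13 | $e_1,0$ | 1530 | 0 | −1314 | 1530 | −144 |
| 14 | $e_2,0$ | 1314 | 2628 | 0 | 216 | −1458 |
| 15 | $e_3,0$ | 19.44 | 2666.88 | 19.44 | 196.56 | 0 |
| 16 | $e_3,1$ | 2.43 | 2630.43 | 0 | 194.13 | 182.25 |
| 17 | $e_2,1$ | 175.362 | 0 | −1402.896 | 18.768 | 6.888 |

Each repetition of runs 2–5 restores $W$ and $Z_2$, adds 76 to $U$ and subtracts 684 from $Z_1$, so all signs repeat. By Lemma 1(a), the process is regular from the middle of run 2 onwards. After run 17 the replies are $(e_1,1)$, and one time unit later $-U$, $Z_1$ and $Z_2$ are all positive. Fix $\mu\in(0,\frac13)$ such that at that time $t$ all three exceed $\mu t$.

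Now let $\varepsilon>0$ be small. By compactness we can choose $\delta\in(0,\varepsilon)$ such that each pure $\delta$-best reply to a strategy is an exact best reply to some strategy at which the relevant functions among $u,w,z_1,z_2$ differ by less than $\varepsilon^2$. Call stage $n$ of a $\delta$-process a *waiting stage* if $-U,Z_1,Z_2\ge\mu n$. After the opening $(e_3,1)$, player 1 chooses $e_1$ at stages 2 and 3 whatever player 2 does, and stage 3 is a waiting stage.

From any waiting stage $n_1$ the players choose $(e_1,1)$ until the first stage $n_2$ with $Z_2\le\varepsilon^2n_2$. As $Z_2$ falls by $\varepsilon$ per stage, $n_2$ is finite and
$$n_2\ge\mu n_1/(2\varepsilon).$$
So $n_2$ is large, and the frequencies at stage $n_2$ are within $O(\varepsilon)$ of $(e_1,1)$.

After at most $O(\varepsilon n_2)+1$ further stages we have $Z_2<-\varepsilon^2n$. This inequality persists as long as player 1 uses $e_1$ or $e_2$, and it forces player 2 to choose 0 while $Z_1>\varepsilon^2n$. Hence, in units of $n_2/1200$, the process follows run 1 and the first half of run 2. The error tends to zero with $\varepsilon$, uniformly over processes and waiting stages.

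Our process is also an $O(\varepsilon)$-process of the game with $\varepsilon=0$. By Lemma 2 and regularity, it follows the rest of the table, and one further time unit, with an error that again tends to zero uniformly. For small $\varepsilon$ it therefore reaches another waiting stage. By induction, $g(n)$ is infinitely often close to 1 and infinitely often below $\frac12$. □

**Lemma 4** *In Example 3, the one-stage opening $(3,3)$ is divergent for all sufficiently small $\varepsilon>0$.*

*Proof* Define scores $X,X',Y,Y'$ from $x,x',y,y'$ as before. For $\varepsilon=0$ we have the following two continuous processes.

| replies | length | $X$ | $X'$ | $Y$ | $Y'$ |
|---|---|---|---|---|---|
| start at $(2,1)$, time 10 | | 0 | 30 | −140 | −100 |
| $3,1$ | 1 | 0 | 33 | −70 | 0 |
| $3,2$ | 1 | 16 | 53 | 0 | 100 |
| $3,3$ | 1 | 0 | 43 | 70 | 200 |
| $2,3$ | 4.3 | −68.8 | 0 | 9.8 | 157 |
| start at $(1,3)$, time 20 | | −320 | −200 | 0 | 60 |
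| $1,2$ | 10 | −160 | 0 | 0 | 90 |
| $2,2$ | 9 | −16 | 180 | −126 | 0 |

Each is regular from the middle of its second run. The first continues with replies $(1,3)$, so that $-X'$ and $Y$ are positive. The second continues with $(2,1)$, so that $-X$, $X'$ and $-Y'$ are positive. Accordingly, call stage $n$ a waiting stage of type I if $-X',Y\ge\mu n$, and of type II if $-X,X',-Y'\ge\mu n$. Choose $\mu$ and then $\delta$ as in Lemma 3.

From a stage $n_1$ of type I the players choose $(1,3)$ while $Y$ falls by $\varepsilon$ per stage. This lasts until a stage $n_2\ge\mu n_1/(2\varepsilon)$, when the frequencies are within $O(\varepsilon)$ of $(1,3)$. After $O(\varepsilon n_2)+1$ more stages we have $Y<-\varepsilon^2n$, and this persists while player 1 uses action 1 or 2. Thus the process approximates the second continuous process up to the middle of its second run. By Lemma 2 it then reaches a stage of type II.

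From a stage of type II the players choose $(2,1)$ while $X$ rises by $\varepsilon$ per stage. The same estimates lead to $X>\varepsilon^2n$, which persists while player 2 uses action 1 or 2. The process therefore approximates the first continuous process and reaches a stage of type I.

Stage 1 is of type I. So the frequencies come close to both $(1,3)$ and $(2,1)$ infinitely often. □

**Lemma 5** *Example 4 has a divergent opening for all sufficiently small $\eta>0$.*

*Proof* Put $f_s=(1+\eta x_s)/12$, $g=(1+\eta y)/2$ and $\tau=\eta^{-1}\log t$. By Lemma 1(c), away from ties (3) becomes
$$\frac{dx}{d\tau}=\varphi(y)-\eta x,\qquad \frac{dy}{d\tau}=-\operatorname{sgn}(x_1x_2+5)-\eta y.\tag{4}$$
Here $\varphi(y)$ equals $(11,-1)$ for $y<-3$, $(-1,-1)$ for $|y|<3$, and $(-1,11)$ for $y>3$.

For $\eta=0$, system (4) has the closed polygonal orbit
$$\begin{aligned}(1,-5,-4)&\to(12,-6,-3)\to(6,-12,3)\to(5,-1,4)\to(4,10,3)\\&\to(-1,5,-2)\to(-5,1,2)\to(-10,-4,-3)\to(1,-5,-4).\end{aligned}$$
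Indeed, $x_1x_2+5$ is negative inside the first three segments. On the fourth and eighth it equals $56\lambda-11\lambda^2$, where $\lambda=4-|y|\in[0,1]$. On the remaining three it equals $(x_1+1)(x_1+5)$. All switching surfaces are crossed transversally and one at a time.

We compute the derivative of the return map on the plane $y=0$ near $(9,-9,0)$. Between turning points of $y$, two neighbouring orbits at equal height $y$ differ by a constant vector $\xi\in\mathbb R^2$. At a turning point, let $\nu$ be the normal to the hyperbola $x_1x_2=-5$. To first order, the neighbouring orbit turns later by the time $-\nu\cdot\xi/\nu\cdot\varphi$, and it needs the same time to return to the original height. So
$$\xi\mapsto\xi-2\,\frac{\nu\cdot\xi}{\nu\cdot\varphi}\,\varphi .$$
In the coordinates $(5\xi_1-\xi_2,\ 5\xi_2-\xi_1)$, the turning points at $y=4,-2,2,-4$ give, from right to left,
$$\begin{pmatrix}-1&0\\ \frac47&1\end{pmatrix}\begin{pmatrix}1&-2\\0&-1\end{pmatrix}\begin{pmatrix}-1&0\\-2&1\end{pmatrix}\begin{pmatrix}1&\frac47\\0&-1\end{pmatrix}=\begin{pmatrix}-3&-\frac{26}7\\ \frac{26}7&\frac{209}{49}\end{pmatrix}.$$
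This matrix has determinant 1 and trace $62/49$, so its eigenvalues are not real.

By transversality the return map is smooth in the starting point and in $\eta$. The implicit function theorem gives a nearby closed orbit for small $\eta>0$, still with non-real eigenvalues. Each smooth piece of (4) has divergence $-3\eta$. At each switching surface the normal component of the velocity is continuous, since $dx/d\tau$ jumps only on surfaces defined by $y$, and conversely. By Liouville's formula the determinant is therefore $e^{-3\eta T}<1$, where $T$ is the period. The two eigenvalues are conjugate, so both have modulus less than 1.

Fix such an $\eta$. The return map sends some small closed ellipse around the fixed point into its interior. Let $K$ be the set swept out by this ellipse during times $|\tau|\le\frac14$. Then $K$ is compact, has nonempty interior, and lies in $\{|y|<1\}$. Every continuous process starting in $K$ is regular, visits $\{y>3\}$, and returns to the interior of $K$.

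By Lemma 2 there are $\delta>0$ and $N$ such that any $\delta$-process that is in $K$ at a stage $n\ge N$, with its opening completed, later visits $\{y>3\}$ and returns to $K$. Any opening of length at least $N$ with frequencies in $K$ is therefore divergent. Such openings exist because $K$ has interior points. □

The next lemma carries a counterexample to larger formats.

**Lemma 6** *The irreducible games for which a given opening is divergent form an open set. If this set is nonempty for some format, it remains nonempty when an action or a $1\times1$ state is added.*

*Proof* Suppose that no $\delta$-process with the given opening converges. If the rewards of another game differ by at most $\delta/4$ on $F\times G$, then its $\delta/2$-processes are $\delta$-processes of the first game. This proves openness.

To add a state, let it be entered with probability $\rho$ from every old state, scaling down the old transitions, and let it lead back to an old state. The new game is irreducible for $0<\rho<1$. The invariant distribution is continuous on chains with one recurrent class, so the rewards converge uniformly to the old ones as $\rho\to0$. The previous argument applies.

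To add an action, copy an existing action and lower its owner's payoff by 1. A pure strategy using the copy loses at least $\min_{s,f,g}d_s(f,g)>0$. For smaller $\delta$ the copy is never used, and the $\delta$-processes are unchanged. □

We turn to convergence, which rests on one lemma about averages in the plane.

**Lemma 7** *Let $C,D\subset\mathbb R$ be finite, and let $\phi:\mathbb R\setminus D\to\mathbb R\setminus C$ and $\psi:\mathbb R\setminus C\to\mathbb R\setminus D$ be locally constant. Let $(x_n,y_n)$ be the running averages of a bounded sequence $(\alpha_n,\beta_n)$. Suppose that, for all large $n$, $\alpha_{n+1}=\phi(y_n)$ if $y_n\notin D$, and $\beta_{n+1}=\psi(x_n)$ if $x_n\notin C$. Then $(x_n,y_n)$ converges.*

*Proof* The lines $x\in C$ and $y\in D$ form a grid, whose *nodes* are the points of $C\times D$. Each open cell has a *target* $(\phi(y),\psi(x))$, and no target lies on the grid. Join successive points of the sequence by segments, called steps. Step $n$ has length $O(1/n)$, and a late step that starts in a cell heads for the target of that cell.

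Fix a small $\rho>0$. Call a step a *crossing* if it meets the grid at distance at least $\rho/2$ from all nodes. Suppose that a late step $n$ is a crossing of a vertical line. For some $\lambda=\lambda(\rho)>0$, during the next $\lambda n$ steps $y$ stays in one component of $\mathbb R\setminus D$. Meanwhile $x$ moves monotonically towards the fixed number $\phi(y)\notin C$ without reaching another vertical line. At most one of these steps meets the grid. Horizontal lines are treated in the same way. Summing a geometric series gives:

(∗) For fixed $\rho$, the total length of all crossings after stage $N$ tends to 0 as $N\to\infty$.

Suppose that the sequence does not converge. Its set of limit points is connected, hence infinite, so it contains a point that is neither a node nor a target. If this point is on the grid, the motion just described produces a limit point slightly off the grid. In either case there is a limit point $P$ that lies in a cell and differs from the target $T$ of that cell.

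Choose a closed trapezoid $Q$ in this cell, not containing $T$, with $P$ in its interior and two opposite sides on rays from $T$. Every late visit to $Q$ is a straight passage along a ray towards $T$. Let $Q_\rho$ be the part of $Q$ on rays within angle $\rho$ of the ray through $P$. There are infinitely many passages through $Q_\rho$. Take two consecutive late ones, and consider the path from the end of the first to the start of the second.

For small $\rho$, the closed discs of radius $\rho$ around the nodes are disjoint from each other and from $Q$. For each disc in turn, replace the part of the path between its first and last visits to the disc by a chord. Then erase loops. Finally, close the resulting arc by a segment $\sigma\subset Q_\rho$. This gives an oriented simple closed polygon $\Gamma$.

All passages of $\Gamma$ through $Q$, including $\sigma$, run from the far side to the near side as seen from $T$. A simple closed curve crosses a transversal segment in alternating directions. So $\sigma$ is the only passage through the interior of $Q$, and $\Gamma$ encloses one of the two components of $Q\setminus Q_\rho$. Its area is thus bounded below by a positive constant independent of $\rho$.

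On the other hand, define the Lipschitz function $H(x,y)=\int_0^x\psi-\int_0^y\phi$, and put $\omega=dH+x\,dy-y\,dx$. Then $|\oint_\Gamma\omega|$ is twice the enclosed area. Inside a cell,
$$\omega=(\psi-y)\,dx-(\phi-x)\,dy,$$
which vanishes along segments directed at the target. Hence only $\sigma$, the chords and the crossings contribute to the integral. The first two contribute $O(\rho)$. By (∗), the crossings contribute arbitrarily little if the two passages are late enough. For small $\rho$ this contradicts the lower bound. □

*Proof of Theorems 1 and 2* We first prove convergence. Case 1 of Theorem 1(A) is immediate, since player 1 has a unique best reply that never changes.

In the other cases we may assume that player 2 has two pure stationary strategies, so $G=[0,1]$. For $a\ne a'$, the rational function $\gamma_1(a,g)-\gamma_1(a',g)$ is nonzero at $g=0$ and $g=1$, by genericity. So player 1 has a unique, locally constant best reply $a^*(g)$ outside a finite set $D\subset(0,1)$. In case 2 the same holds for player 2. Lemma 7 then applies to $(f(n),g(n))$, with the best reply functions extended by constants outside $[0,1]$.

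In case 3 and in Theorem 2, we claim that $\gamma_2(f,1)-\gamma_2(f,0)$ has the sign of an affine function $\ell(f)$.

- If player 2 controls the transitions, both rewards are affine in $f$.
- If player 1 controls them, take for $\ell$ the difference of player 2's stage payoffs in the state where he chooses.
- In case 3, consider (1) for player 2 at $(f,0)$. Only one equation depends on $f$, and it does so affinely. By Cramer's rule, the $h_s$ are ratios of affine functions of $f$ with a common denominator that never vanishes. The advantage of action 1 is a fixed affine function of $h$, because player 1 has no choice in that state. The claim follows from (2).

By genericity, $\ell(a)\ne0$ for every pure $a$. Apply Lemma 7 to $(\ell(f(n)),g(n))$, with $C=\{0\}$, $\phi=\ell\circ a^*$, and $\psi$ the indicator of the positive half-line. It shows that $(\ell(f(n)),g(n))$ converges.

If the limit $g$ of $g(n)$ is outside $D$, then $a(n)$ is eventually constant and $f(n)$ converges. If $g\in D$, player 2 uses both actions infinitely often, so $\ell(f(n))\to0$. Let $a^-$ and $a^+$ be the best replies just below and just above $g$. We must also control the stages at which $g(n)=g$ exactly, because player 1 may then use other replies.

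Put $Y_n=n(g(n)-g)$ and $Z_n=n\ell(f(n))$. Then $Y$ increases by $1-g$ when $Z>0$ and decreases by $g$ when $Z<0$. For the last step we use the following convention.

> **Genericity, completed.** In addition to the condition in Section 1, "generic" in Theorems 1(A) and 2 requires, when player 2 has two pure stationary strategies, that player 1 never has three pure best replies to the same $g$ in case 3, and never has more than two in Theorem 2. The same applies with the players exchanged. This narrows the definition of Section 1, and is needed only to pass from convergence of $\ell(f(n))$ to convergence of $f(n)$.

For given transitions, this requirement excludes only a closed null set of payoffs. Indeed, three pure best replies to $g$ give a pure strategy $a$ and two state–action pairs, not used by $a$, whose advantages at $(a,g)$ both vanish. Adding constants to player 1's payoffs at these two pairs shifts the two advantages independently. The constants for which both vanish at some $g$ form a smooth curve in the plane, which is null. Closedness follows from compactness of $[0,1]$.

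Thus player 1 eventually uses only two strategies $a,a'$, and every limit point of $f(n)$ is a zero of $\ell$ on the segment $[a,a']$. Since $\ell(a)\neq0$, there is only one such zero. So $f(n)$ converges.

In all cases, let $(f,g)$ be the limit. By continuity, all late replies are best replies to $(f,g)$. By convexity of the best reply sets, $(f,g)\in B(f,g)$, so $(f,g)$ is an equilibrium. This proves Theorem 1(A) and Theorem 2.

For Theorem 1(B), take a format not listed in (A). Both players have a choice somewhere. Up to exchanging the players, it contains the format of one of the examples:

- Suppose that some state offers a choice to both players. If there is a choice in another state, we find Example 2. Otherwise the common state is larger than $2\times2$, and we find Example 1.
- Suppose that no state offers a choice to both. If each player has a state with at least three actions, we find Example 3. Otherwise, since case 3 is excluded, one player has choices in two states, and we find Example 4.

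Lemmas 3–6 now give the required open set. In Examples 1–3 the divergent opening has one stage, and renumbering the actions makes it the standard opening. Example 4 is needed only when there are at least three states. □

## 4 Concluding remarks

Each of the four formats in Section 2 is minimal. Deleting an action or a state leaves a format covered by Theorem 1(A), or a bimatrix format in which one player has at most two actions.

The convergence statements use both genericity conditions: the one in Section 1 and the one added in the final proof. For every irreducible transition law, they hold together on an open set of payoffs of full measure. Under the first condition alone, the proof still shows that $g(n)$ converges. In case 3 and Theorem 2 it also shows that every limit point is an equilibrium, because player 2's best replies depend on $f$ only through $\ell(f)$.

Schoenmakers et al. observed that best reply structures in stochastic games are generally non-linear, although the one in their example is linear. Examples 1, 2 and 4 show that this non-linearity changes the sizes at which fictitious play can fail. In Example 1, player 2's action does not even affect his stage payoff. It affects only the time spent in state 1, and his preference is the product of two affine functions: how much he likes that state, and which of his actions keeps play there longer.

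Two questions remain. We do not know whether the standard opening can produce a counterexample in the format $(2\times1,\,2\times1,\,1\times2)$. It would also be interesting to classify all formats within the class of single-controller games, for which Theorem 2 gives only a sufficient condition.
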